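\documentclass[a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}{Result}

\begin{document}

\title{Nearly Tight Query Bounds for Individually Fair $k$-Center\\ with a Constant Number of Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We ask how many distances an algorithm must read to approximate the $\alpha$-fair $k$-center problem on $n$ points of a metric space. A $(\beta,\gamma)$-approximation may exceed the optimal cost by a factor $\beta$ and the fairness constraints by a factor $\gamma$. For every fixed $k\ge5$, $\alpha\ge1$ and $\beta,\gamma\ge 1$, we determine the randomized query complexity up to logarithmic factors. It is $\Theta(n^2)$ if $\beta<2$ or $\gamma<\max\{2,1+2/\alpha\}$. Otherwise it is $\tilde\Theta(n^{3/2})$ if $\gamma<2+1/\alpha$, and $\tilde\Theta(n)$ if $\gamma\ge 2+1/\alpha$. In particular, for $\alpha=1$ no subquadratic algorithm with a constant cost factor has a fairness factor below $3$, whereas fairness factor $3$ and cost factor $2$ need only $O(nk^2\log n)$ queries. The $(2,2)$-approximation of Ebbens, Funk, H\"ockendorff, Sohler and Weil requires quadratically many queries exactly when $\alpha<2$. Our lower bounds are unconditional and also bound the running time. The matching algorithms are efficient in queries only and take time $n^{O(k)}$.

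\section{INTRODUCTION}

Center-based clustering summarizes a data set by $k$ of its points. When the data points are people and the centers are facilities or representatives, a good value of a global objective is not enough, since each person also cares about their own distance to a center. The individual fairness notion of Jung et al.~\cite{jung} expresses this concern. The fair radius of a point is the radius of the smallest ball around it that holds $n/k$ of the $n$ points, and a clustering is $\alpha$-fair if every point has a center within $\alpha$ times its fair radius. The $\alpha$-fair $k$-center problem asks for such a clustering in which the largest distance to a center is as small as possible.

The fair radii are not part of the input, and computing them takes quadratically many distance evaluations. Ebbens et al.~\cite{ebbens} gave two algorithms that treat this obstacle differently. The first computes all radii and loses a factor $2$ in both cost and fairness, in time $O(n^2+kn\log n)$. The second estimates the radii by sampling. It runs in time $O(nk\log(n/\delta)+k^2/\varepsilon)$, fails with probability $\delta$, and has cost factor $2+\varepsilon$ and fairness factor $10$. This raises the question of how much fairness must be lost when most distances are never read.

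NP-hardness does not answer this question. For constant $k$ the problem is solvable in polynomial time, and the obstacle is a lack of information. Nor is it enough to show that the radii are hard to estimate, since an algorithm only has to output centers and may be able to satisfy a constraint without learning it.

In this paper we answer the question for every constant $k\ge5$ and $\alpha\ge1$. The answer depends on $\alpha$, and the unavoidable loss is largest in the basic case $\alpha=1$.

\section{OUR CONTRIBUTIONS}

We write $(\beta,\gamma)$ for cost factor $\beta$ and fairness factor $\gamma$, in this order. All statements concern general metric spaces and instances that have a feasible solution. We begin with two lower bounds, which hold however large the cost factor is.

\begin{result}[Simplified restatement of Theorems \ref{thm:quadratic} and \ref{thm:threehalves}]
Let $k\ge5$, $n\ge400k$ and $\alpha,\beta\ge1$. A randomized $(\beta,\gamma)$-approximation algorithm for $\alpha$-fair $k$-center needs $\Omega((n/k)^2)$ distance queries if $\gamma<\max\{2,1+2/\alpha\}$, and $\Omega((n/k)^{3/2})$ distance queries if $\gamma<2+1/\alpha$.
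\end{result}

To get above the factor $2$, the quadratic bound hides two things at once: a point whose fair radius is unusually small, and the only center that serves a certain part of the instance well.

Both thresholds are attained, together with cost factor exactly $2$. The algorithms keep a list of all candidate solutions and shrink it by examining random members. They therefore take time $n^{O(k)}$, and they improve on \cite{ebbens} in queries but not in running time.

\begin{result}[Simplified restatement of Theorems \ref{thm:linear} and \ref{thm:middle}]
Let $\alpha\ge1$. With high probability, one can find a $(2,2+1/\alpha)$-approximation with $O(nk^2\log n)$ queries, and a $(2,\max\{2,1+2/\alpha\})$-approximation with $O(k^3n^{3/2}\log^2n)$ queries.
\end{result}

Together with two simple bounds that concern only the cost, this settles all choices of $\beta$ and $\gamma$.

\begin{result}[Simplified restatement of Theorem \ref{thm:main}]
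Fix $k\ge5$ and $\alpha\ge1$. A fixed cost factor $\beta<2$ requires $\Theta(n^2)$ queries. For every fixed $\beta\ge2$, the query complexity depends on the fairness factor $\gamma$ as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
 & $\Theta(n^2)$ & $\tilde\Theta(n^{3/2})$ & $\tilde\Theta(n)$\\ \hline
$\alpha=1$ & $\gamma<3$ & never & $\gamma\ge3$\\
$1<\alpha<2$ & $\gamma<1+2/\alpha$ & $1+2/\alpha\le\gamma<2+1/\alpha$ & $\gamma\ge2+1/\alpha$\\
$\alpha\ge2$ & $\gamma<2$ & $2\le\gamma<2+1/\alpha$ & $\gamma\ge2+1/\alpha$
\end{tabular}
\end{center}
\end{result}

Thus, for fixed $k\ge 5$ and $1\le\alpha<2$, the quadratic running time of the $(2,2)$-approximation in \cite{ebbens} is optimal, even among randomized algorithms. For $\alpha\ge2$, the same guarantee has query complexity $\tilde\Theta(n^{3/2})$.

\section{RELATED WORK}

Without fairness constraints, the algorithm of Gonzalez~\cite{gonzalez} gives a $2$-approximation for $k$-center with $O(nk)$ queries. Bateni et al.~\cite{bateni23} showed that $\Omega(nk)$ queries are needed for any constant factor. Quadratic lower bounds that hide one pair in a metric with few distinct distances are standard in sublinear algorithms; see Indyk~\cite{indyk}. Czumaj and Sohler~\cite{czumaj} studied the query complexity of estimating the cost of a nearest neighbor graph.

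Jung et al.~\cite{jung} showed that $2$-fair centers always exist, using a greedy procedure like that of Plesn\'ik~\cite{plesnik} for priority $k$-center. Bicriteria guarantees for cost and fairness were given by Mahabadi and Vakilian~\cite{mahabadi}, Negahbani and Chakrabarty~\cite{negahbani}, and Vakilian and Yal\c{c}\i ner~\cite{vakilian}. Bateni et al.~\cite{bateni24} gave a fast algorithm for the $k$-means objective. The work closest to ours is that of Ebbens et al.~\cite{ebbens}, whose fairness factor $10$ is the best that we know of in the literature for this problem with subquadratically many queries. We are not aware of an earlier query lower bound for the fairness factor. The number $3$ also appears in recent NP-hardness results of Dabas et al.~\cite{dabas} for facility location with prescribed radii, and of Thejaswi~\cite{thejaswi} for $k$-center with group constraints. Those results concern different problems and do not bound the number of queries.

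Several of our tools have known sources. As in \cite{ebbens}, we compute a few fair radii exactly and transfer them to other points by the triangle inequality. Our elimination procedure follows the halving algorithm of Littlestone~\cite{littlestone} and the sampling of constraints by Clarkson~\cite{clarkson}. Its analysis by pairs of candidates resembles that of Angluin and Dohrn~\cite{angluin}. Our fairness test spends samples in the manner of successive elimination for bandits~\cite{evendar}.

\section{PRELIMINARIES}

Let $(P,d)$ be a metric space with $n$ points, let $k\le n$, and put $m:=\lceil n/k\rceil$. We fix an order of $P$ to break ties. For $C\subseteq P$ let $d(p,C):=\min_{c\in C}d(p,c)$ and $\cost(C):=\max_{p\in P}d(p,C)$. The closed and open balls of radius $\theta$ around $p$ are $B(p,\theta)$ and $B^\circ(p,\theta)$.

\begin{definition}[fair radius]
The \emph{fair radius} $r(p)$ is the smallest $\theta$ with $|B(p,\theta)|\ge m$. A set $C\subseteq P$ is \emph{$\alpha$-fair} if $d(p,C)\le\alpha r(p)$ for all $p\in P$.
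\end{definition}

The definition and the triangle inequality give, for all $p,p'\in P$ and $\theta\ge0$,
\begin{equation}\label{eq:basic}
r(p)\ge\theta\iff|B^\circ(p,\theta)|<m,
\qquad\text{and}\qquad
|r(p)-r(p')|\le d(p,p').
\end{equation}

\begin{definition}[$(\beta,\gamma)$-approximation]
An instance is \emph{feasible} if it has an $\alpha$-fair set of at most $k$ points. In that case let $\Delta^*$ be the smallest cost of such a set. A \emph{$(\beta,\gamma)$-approximation} is a $\gamma\alpha$-fair set $C$ with $|C|\le k$ and $\cost(C)\le\beta\Delta^*$.
\end{definition}

\begin{definition}[query complexity]
A \emph{query} returns $d(p,p')$ for a chosen pair of points. A \emph{$(\beta,\gamma)$-approximation algorithm} is a randomized algorithm that, on every feasible instance, outputs a $(\beta,\gamma)$-approximation with probability at least $2/3$. We count its queries in the worst case and do not restrict its other computations.
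\end{definition}

Throughout, $\alpha,\beta,\gamma\ge1$. The notation $\tilde\Theta$ hides factors polylogarithmic in $n$.

\section{LOWER BOUNDS}

In this section we assume $k\ge5$ and $n\ge400k$, so that $m\ge400$, and we put $q:=\lfloor m/10\rfloor\ge40$. All hidden constants are absolute.

For each bound we give a distribution over feasible instances. By fixing the random bits, it suffices to show that every deterministic algorithm with $Q$ queries succeeds with probability less than $2/3$ on this distribution. We may assume that the algorithm never repeats a query, and that it stops after at most $Q$ queries on every input, feasible or not.

\subsection{TWO GADGETS AND ONE SPARE CENTER}

The two main constructions consist of two \emph{gadgets} $G_1$ and $G_2$. Each is a metric space with at most $2.4m$ points whose nonzero distances lie in $[1,4\alpha]$. Since
\[
n\ge k(m-1)+1\ge5m+k-9\ge4.8m+k-3,
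\]
we can split the remaining points into $k-3$ nonempty \emph{fillers}. Distinct points of the same filler have distance $1$. We call the gadgets and fillers \emph{parts}, and give points in different parts distance $4\alpha\beta$. This is a metric, and all fair radii are at least $1$. A ball of radius at most $3$ stays inside one part.

We say that $X\subseteq G_i$ \emph{serves} $G_i$ if $d(p,X)\le\min\{\alpha r(p),3\alpha\}$ for all $p\in G_i$. A set of at most $k$ points is \emph{spread} if it meets all $k-1$ parts. A spread set has two points in at most one gadget.

\begin{lemma}\label{lem:frame}
If one gadget is served by one point and the other by two points, then the instance is feasible and every $(\beta,\gamma)$-approximation is spread.
\end{lemma}

\begin{proof}
These three points and one point from each filler form an $\alpha$-fair set of size $k$ and cost at most $3\alpha$. A set that misses a part has cost at least $4\alpha\beta>\beta\Delta^*$.
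\end{proof}

One gadget, chosen at random, will be \emph{marked} by a point of unusually small fair radius. The algorithm has to decide which gadget receives the spare center.

\subsection{THE QUADRATIC BOUND}

A gadget consists of sets $D$, $S$, $M$ and $Z=A\cup A'$, all five disjoint, with
\[
|D|=|S|=|A'|=q,\qquad |M|=|A|=m-1.
\]
It has at most $2.3m$ points. Distinct points have the following distances.
\begin{center}
\begin{tabular}{c|cccc}
 & $D$ & $S$ & $M$ & $Z$\\ \hline
$D$ & $2$ & $\alpha$ or $\alpha+2$ & $\alpha+1$ & $2\alpha$\\
$S$ & & $2$ & $1$ & $3\alpha$\\
$M$ & & & $2$ & $3\alpha$\\
$Z$ & & & & $1$ or $2$
\end{tabular}
\end{center}
One point $c^*\in D$ has distance $\alpha$ to all of $S$. Every other $c\in D$ has distance $\alpha+2$ to one point $v(c)\in S$ and distance $\alpha$ to the rest of $S$. Inside $Z$, pairs within $A$ have distance $1$ and all other pairs have distance $2$, with one exception: in the marked gadget, one pair $(a^*,a')\in A\times A'$ has distance $1$.

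\begin{lemma}\label{lem:gadget1}
The gadgets are metric spaces. The unmarked gadget is served by $c^*$, and the marked gadget by $\{c^*,a^*\}$. If $\gamma<\max\{2,1+2/\alpha\}$ and a $\gamma\alpha$-fair set has exactly one point in the marked gadget, then this point is $c^*$.
\end{lemma}

\begin{proof}
All distances are at least $1$, so a side of length at most $2$ satisfies the triangle inequality. We compare every other side with the path through a third point $w$.
\begin{itemize}
\item A side from $Z$ to $S\cup M$ has length $3\alpha$. If $w\in D$, the path has length at least $2\alpha+\alpha$. Otherwise it contains an edge of length $3\alpha$.
\item A side from $Z$ to $D$ has length $2\alpha$. The path contains an edge that leaves $Z$, and all such edges have length at least $2\alpha$.
\item A side from $c\in D$ to $u\in S\cup M$ has length at most $\alpha+2$. If $w\in Z$, the path has length at least $3\alpha\ge\alpha+2$. If $w\in D$, or if $w$ and $u$ both lie in $S$ or both in $M$, it has length at least $\alpha+2$. If $u\in S$ and $w\in M$, it has length $(\alpha+1)+1$. If $u\in M$ and $w\in S$, it has length at least $\alpha+1=d(c,u)$.
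\end{itemize}

Next we bound the fair radii. For $s\in S$ we have $M\cup\{s\}\subseteq B(s,1)$, so $r(s)=1$. Likewise $A\cup\{a'\}\subseteq B(a^*,1)$, so $r(a^*)=1$. For any other point $p$, the ball $B^\circ(p,2)$ has at most $q+1$ points if $p\in D\cup M$, exactly $m-1$ points if $p\in A$, and at most $2$ points if $p\in A'$. Hence $r(p)\ge2$. The point $c^*$ is within distance $\alpha$ of all of $S$ and within distance $2\alpha$ of the whole gadget. This proves the statements about serving.

Finally, let $u$ be the only center in the marked gadget. We have $\gamma\alpha<\max\{2\alpha,\alpha+2\}\le3\alpha$. Thus $a^*$ and all points of $S$, whose fair radius is $1$, must be within distance $\gamma\alpha$ of $u$. If $u\in S\cup M$, then $a^*$ is at distance $3\alpha$. If $u\in Z$, then $S$ is at distance $3\alpha$. If $u\in D\setminus\{c^*\}$, then $d(u,a^*)=2\alpha$ and $d(u,v(u))=\alpha+2$, and one of these exceeds $\gamma\alpha$. So $u=c^*$.
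\end{proof}

The next lemma shows that few points of $D$ can be ruled out as candidates for $c^*$.

\begin{lemma}\label{lem:search}
Suppose that each point $c$ of a set is assigned an independent uniform point $v(c)$ from a set of $q$ points outside it, and that the answer to a query depends on $v$ only through whether the queried pair is of the form $(c,v(c))$. Then $Q$ queries include at most $4Q/q$ such pairs in expectation.
\end{lemma}

\begin{proof}
Consider the queries $(c,s)$ in which $s$ is a possible value of $v(c)$. Call such a query \emph{early} if fewer than $q/2$ of them with the same $c$ precede it. Given the previous answers, either $v(c)$ has been found or it is uniform among the untested values. So an early query finds $v(c)$ with probability at most $2/q$, and early queries find at most $2Q/q$ pairs in expectation. At most $2Q/q$ points $c$ receive a query that is not early.
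\end{proof}

\begin{theorem}\label{thm:quadratic}
Let $k\ge5$, $n\ge400k$ and $\gamma<\max\{2,1+2/\alpha\}$. For every $\beta$, a $(\beta,\gamma)$-approximation algorithm needs $\Omega((n/k)^2)$ queries.
\end{theorem}

\begin{proof}
We first draw a reference input $d_0$, in which neither gadget is marked and \emph{every} $c\in D$, in both gadgets, has an independent uniform point $v(c)\in S$ at distance $\alpha+2$. Independently of $d_0$, we choose a uniform point $c_i^*$ in the set $D$ of each gadget $G_i$, a uniform index $j\in\{1,2\}$, and a uniform pair $(a^*,a')\in A\times A'$ in $G_j$. The input $d$ arises from $d_0$ by lowering three distances:
\[
d(c_1^*,v(c_1^*))=d(c_2^*,v(c_2^*))=\alpha,\qquad d(a^*,a')=1.
\]
By Lemmas \ref{lem:frame} and \ref{lem:gadget1}, it is feasible.

Run a deterministic algorithm with $Q$ queries on $d_0$, and let $C_0$ be its output. Unless this run queries one of the three pairs, the output on $d$ is also $C_0$. By the same two lemmas, success on $d$ therefore requires one of the following events.
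\begin{enumerate}
\item The run queries $(a^*,a')$. This has probability at most $Q/(2(m-1)q)\le Q/q^2$.
\item The run queries $(c_i^*,v(c_i^*))$ for some $i$. By Lemma \ref{lem:search}, this has probability at most $4Q/q^2$.
\item $C_0$ is spread and has two points in $G_j$. This has probability at most $1/2$.
\item $C_0$ is spread and contains $c_j^*$. This has probability at most $2/q$.
\end{enumerate}
Each estimate uses that the run on $d_0$ is independent of the later choices. For $Q\le q^2/50$ the sum is at most $1/10+1/2+1/20<2/3$.
\end{proof}

\subsection{THE BOUND $n^{3/2}$}

We now make the hidden radius smaller by a factor $3$ instead of $2$. This requires changing many distances, which we conceal in sampling noise.

Let $t:=\lfloor\sqrt m/20\rfloor\ge1$. A gadget consists of a point $h$ and disjoint sets $T$, $Y$, $S$ with
\[
|T|=t,\qquad|Y|=\lfloor5m/4\rfloor,\qquad|S|=m.
\]
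It has at most $2.4m$ points. Each $a\in T$ has a set $N(a)\subseteq Y$ of size $m-t-1$, except that in the marked gadget one point $a^*\in T$ has $|N(a^*)|=m-1$. Distances are $2$ inside $T$, $2$ inside $Y$, and $1$ inside $S$. For $a\in T$, $y\in Y$, $s\in S$ and $z\in T\cup Y$ we set
\[
d(a,y)=\begin{cases}1&\text{if }y\in N(a),\\3&\text{otherwise,}\end{cases}
\qquad
\begin{aligned}
d(h,y)&=2\alpha,&d(h,a)&=2\alpha+1,\\
d(h,s)&=\alpha,&d(s,z)&=\alpha+d(h,z).
\end{aligned}
\]

\begin{lemma}\label{lem:gadget2}
The gadgets are metric spaces. The unmarked gadget is served by $h$, and the marked gadget by $\{h,a^*\}$. If $\gamma<2+1/\alpha$, then every $\gamma\alpha$-fair set has at least two points in the marked gadget.
\end{lemma}

\begin{proof}
In $T\cup Y$, any path with two edges between $T$ and $Y$ has an edge of length $2$, so $T\cup Y$ is a metric space. Adding $h$ preserves this, because two distances from $h$ differ by at most $1$ and sum to at least $4$. The set $S\cup\{h\}$ is a metric space as well, and the gadget is obtained by gluing the two spaces at $h$. Its diameter is at most $3\alpha+1\le4\alpha$.

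We have $r(s)=1$ for $s\in S$ and $r(a^*)=1$. For $y\in Y$ we have $B^\circ(y,2)\subseteq T\cup\{y\}$, so $r(y)\ge2$. For $a\in T\setminus\{a^*\}$ the ball $B^\circ(a,3)=T\cup N(a)$ has $m-1$ points, so $r(a)\ge3$. Since $2\alpha+1\le3\alpha$, the statements about serving follow.

Let $\gamma\alpha<2\alpha+1$. As $r(a^*)=1$, the point $a^*$ needs a center in $T\cup Y$. The points of $S$ also have fair radius $1$ and are at distance at least $3\alpha$ from $T\cup Y$, so they need a center in $S\cup\{h\}$.
\end{proof}

\begin{theorem}\label{thm:threehalves}
Let $k\ge5$, $n\ge400k$ and $\gamma<2+1/\alpha$. For every $\beta$, a $(\beta,\gamma)$-approximation algorithm needs $\Omega((n/k)^{3/2})$ queries.
\end{theorem}

\begin{proof}
Choose $a^*$ uniformly among the $2t$ points in the sets $T$ of the two gadgets. Choose all sets $N(a)$ independently and uniformly with the prescribed sizes. The resulting input $d$ is feasible. By Lemmas \ref{lem:frame} and \ref{lem:gadget2}, a successful output is spread and has two points in the gadget of $a^*$. The reference input $d_0$ is drawn in the same way, but with all sets $N(a)$ of size $m-t-1$.

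By symmetry, the answers to the queries $(a,y)$ with $y\in Y$ can be generated by drawing without replacement from an urn. The urn of $a$ holds $|N(a)|$ ones and $|Y|-|N(a)|$ threes, and different urns are independent. The inputs $d$ and $d_0$ differ only in the urn of $a^*$.

We compare the first $q$ draws from the two versions of this urn. Both versions hold at least $q$ balls of each kind. After any fixed sequence of fewer than $q$ draws, the urn for $d$ holds $x_1\ge m/2$ ones and $x_3\ge m/4-q\ge m/10$ threes. The urn for $d_0$ then holds $x_1-t$ ones and $x_3+t$ threes. The Kullback--Leibler divergence, in nats, of a Bernoulli distribution with mean $\mu_0$ from one with mean $\mu$ is at most $(\mu_0-\mu)^2/(\mu(1-\mu))$. For the next draw this is
\[
\frac{t^2}{x_1x_3}\le\frac{20t^2}{m^2}.
\]
By the chain rule, the divergence for $q$ draws is at most $2t^2/m\le1/200$. By Pinsker's inequality, the total variation distance is at most $\sqrt{1/400}=1/20$ (see \cite{cover} for both facts).

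For each value of $a^*$ we can thus couple the two inputs so that all other urns give the same draws, and the first $q$ draws for $a^*$ agree with probability at least $19/20$. If they agree, the two runs of a deterministic algorithm coincide unless the run on $d_0$ draws more than $q$ times for $a^*$.

The run on $d_0$ is independent of $a^*$. It draws more than $q$ times from at most $Q/q$ urns, and if its output is spread, it has two points in at most one gadget. The success probability on $d$ is therefore at most
\[
\frac1{20}+\frac{Q}{2tq}+\frac12 .
\]
This is less than $2/3$ for $Q\le tq/5$, and $tq=\Omega(m^{3/2})$.
\end{proof}

\subsection{BOUNDS FROM THE COST ALONE}

The following two bounds are standard for unconstrained $k$-center. We include the proofs to confirm that the instances are feasible.

\begin{lemma}\label{lem:cost}
Let $k\ge5$ and $n\ge400k$. Every $(\beta,\gamma)$-approximation algorithm needs $\Omega(n)$ queries, and it needs $\Omega((n/k)^2)$ queries if $\beta<2$.
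\end{lemma}

\begin{proof}
In both constructions all distances are at least $1$, so every set of cost $1$ is $\alpha$-fair.

Let all distances be $1$, except that a uniformly chosen point has distance $2\beta$ to all others. Then $\Delta^*=1$, and the output must contain this point. On the input with all distances $1$, the queries and the output involve at most $2Q+k$ points. The success probability is thus at most $(2Q+k)/n$.

Now let $\beta<2$. Take sets $D$ and $S$ of $q$ points each, and split the other points into $k-1$ nonempty fillers. Distances are $1$ inside $D$, inside each filler, and between $D$ and $S$. All other distances are $2$. For each $c\in D$, raise the distance to an independent uniform point $v(c)\in S$ to $2$, and call the result $d_0$. Then undo this change for a uniform point $c^*\in D$. All distances are $1$ or $2$, so this is a metric. We have $\Delta^*=1$, and every set of at most $k$ points with cost below $2$ consists of $c^*$ and one point from each filler. Comparing with the run on $d_0$ and using Lemma \ref{lem:search}, the success probability is at most $4Q/q^2+1/q$.
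\end{proof}

\section{MATCHING ALGORITHMS}

In this section $k$ is arbitrary and the instance is feasible. To \emph{reveal} a point $p$ is to query its distances to all other points. This determines $r(p)$, and $d(p,H)$ for every set $H$. Given a set $R$ of revealed points, we call a set $H$ of $k$ points \emph{$R$-consistent} if $d(s,H)\le\alpha r(s)$ for all $s\in R$. Consistency can be tested without further queries. An optimal solution, padded to size $k$, is $R$-consistent for every $R$.

Section \ref{sec:elim} shows how to find a good solution among the consistent sets, given a test for fairness. Section \ref{sec:linear} shows that no test is needed for $\gamma=2+1/\alpha$. Section \ref{sec:check} gives a test for smaller $\gamma$.

\subsection{ELIMINATING CANDIDATES}\label{sec:elim}

Fix $\gamma\ge1+2/\alpha$. If $H$ is not $\gamma\alpha$-fair, its \emph{witness} $w(H)$ is the first point $p$ with $d(p,H)>\gamma\alpha r(p)$. Algorithm \ref{alg:elim} uses a test that returns the witness of $H$ or reports that there is none. Apart from the test, each round reveals at most $k+1$ points.

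\begin{algorithm}
\DontPrintSemicolon
\caption{Eliminate\label{alg:elim}}
\KwIn{Set $R$ of revealed points, number of rounds $L$, test for $\gamma\alpha$-fairness}
\KwOut{Set of $k$ points, or failure message}
Let $\cH$ be the family of all $R$-consistent sets\;
\For{at most $L$ rounds, as long as $\cH\ne\emptyset$}{
  Draw $H\in\cH$ uniformly, reveal its points, and test it\;
  \If{the test returns a witness $p$}{
    Reveal $p$ and delete from $\cH$ every $H'$ with $d(p,H')>\alpha r(p)$\;
  }
  \Else{
    Record $H$, and reveal the first point $x$ with $d(x,H)=\cost(H)$\;
    Delete from $\cH$ every $H'$ with $\max_{y\in H\cup\{x\}}d(y,H')\ge\cost(H)/2$\;
  }
}
\Return a recorded set of smallest cost, or \emph{Fail} if there is none\;
\end{algorithm}

\begin{lemma}\label{lem:elim}
Let $\gamma\ge1+2/\alpha$ and suppose that the test makes no errors. If $L\ge2(k+1)^2\ln n$, then Algorithm \ref{alg:elim} returns a $(2,\gamma)$-approximation with probability at least $1-1/n$. If all $R$-consistent sets are $\gamma\alpha$-fair, then $L\ge(k+1)\log_2n$ suffices.
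\end{lemma}

\begin{proof}
An optimal solution $C^*$ of size $k$ belongs to $\cH$ at the start. It is $\alpha$-fair, so no witness deletes it. If it is deleted at all, then $\Delta^*=\cost(C^*)\ge\cost(H)/2$ for some recorded set $H$. All recorded sets are $\gamma\alpha$-fair. Hence the output is a $(2,\gamma)$-approximation whenever $\cH$ becomes empty.

Say that $H$ \emph{beats} $H'$ if a round that draws $H$ deletes $H'$. This relation does not depend on the round. We show that in many pairs, possibly with $H=H'$, one set beats the other.

First, let $H$ and $H'$ both be $\gamma\alpha$-fair, with $\cost(H)\ge\cost(H')$, and let $x$ be the farthest point chosen for $H$. If $H$ does not beat $H'$, then some $c\in H'$ has $d(x,c)<\cost(H)/2$. If $H'$ does not beat $H$, then $d(c,H)<\cost(H')/2$. Together these give $d(x,H)<\cost(H)$, a contradiction. So one of the two sets beats the other.

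Second, let $H$ and $H'$ have witnesses $p$ and $p'$, with $r(p)\le r(p')$, and suppose that $B(p,r(p))$ and $B(p',r(p'))$ intersect. If $H$ does not beat $H'$, then
\[
d(p',H')\le d(p',p)+d(p,H')\le r(p')+r(p)+\alpha r(p)\le(\alpha+2)\,r(p')\le\gamma\alpha\,r(p'),
\]
which is impossible for a witness. So $H$ beats $H'$.

Such intersections are frequent. For each $p$, fix a set $K(p)$ of exactly $m$ points in $B(p,r(p))$. Let $H$ and $H'$ be independent and uniform among the members of $\cH$ that have a witness, and let $I:=|K(w(H))\cap K(w(H'))|$. By the Cauchy--Schwarz inequality,
\[
E[I]=\sum_{z\in P}\Pr\big(z\in K(w(H))\big)^2\ge\frac{m^2}{n}\ge\frac mk .
\]
Since $I\le m$, we get $\Pr(I>0)\ge1/k$.

Now let $f$ be the fraction of sets in $\cH$ that have a witness, and draw $H,H'\in\cH$ independently and uniformly. One of them beats the other with probability at least
\[
(1-f)^2+\frac{f^2}{k}\ge\frac1{k+1}.
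\]
By symmetry, $H$ beats $H'$ with probability at least $1/(2k+2)$. Thus each round deletes at least this fraction of $\cH$ in expectation, and at least half of $\cH$ if $f=0$. Initially $|\cH|\le n^k$. In both cases of the lemma, the expected size of $\cH$ after $L$ rounds is therefore at most $1/n$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{NEAR-LINEAR NUMBER OF QUERIES}\label{sec:linear}

\begin{theorem}\label{thm:linear}
Let $\alpha\ge1$. On a feasible instance, a $(2,2+1/\alpha)$-approximation can be found with probability at least $1-2/n$ using $O(nk^2\log n)$ queries and time $n^{O(k)}$.
\end{theorem}

\begin{proof}
Reveal a set $R$ of $\lceil2k\ln n\rceil$ independent uniform points. A fixed ball $B(p,r(p))$ misses $R$ with probability at most $(1-1/k)^{2k\ln n}\le n^{-2}$. So with probability at least $1-1/n$, every $p$ has a point $s\in R$ with $d(p,s)\le r(p)$, and then $r(s)\le2r(p)$ by \eqref{eq:basic}. In this case every $R$-consistent set $H$ satisfies
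\[
d(p,H)\le d(p,s)+\alpha r(s)\le(2\alpha+1)\,r(p)\qquad\text{for all }p\in P.
\]
We run Algorithm \ref{alg:elim} with $\gamma=2+1/\alpha\ge1+2/\alpha$, with $L=\lceil(k+1)\log_2n\rceil$, and with the test that always reports that there is no witness. Lemma \ref{lem:elim} gives the guarantee. In total $O(k^2\log n)$ points are revealed.
\end{proof}

If cost factor $3$ is acceptable, the same fairness factor needs only $O(nk\log n)$ queries, as in \cite{ebbens}. Indeed, reveal $R$ and the $k$ centers $G$ of Gonzalez's algorithm, which satisfy $\cost(G)\le2\Delta^*$. Output the $R$-consistent set $H$ that minimizes $\max_{g\in G}d(g,H)$. This minimum is at most $\Delta^*$, so $\cost(H)\le3\Delta^*$.

\subsection{TESTING FAIRNESS}\label{sec:check}

Our aim is to find, for a consistent set $H$, all points $p$ with $d(p,H)>2\alpha r(p)$. We call them \emph{violators}. Define
\[
\theta_H(p):=\frac{d(p,H)}{2\alpha},\qquad b_H(p):=|B^\circ(p,\theta_H(p))|.
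\]
By \eqref{eq:basic}, $p$ is a violator if and only if $b_H(p)\ge m$. Sampling decides this cheaply unless $b_H(p)$ is close to $m$. We will show that a revealed point can vouch for all but a few of these close cases. Call $p$ \emph{cleared} if some $s\in R$ satisfies
\[
r(s)-d(p,s)\ge\theta_H(p).
\]
By \eqref{eq:basic}, a cleared point is not a violator. Once $R$ and $H$ are revealed, the cleared points are known.

Let $\tau:=\lceil\sqrt n\rceil$ and assume $m\ge2\tau$. For a set $H$ of $k$ points, a point $z$, and an integer $t$ with $\tau\le t\le m/2$, let
\[
U(H,z,t):=\{p\in P\mid z\in B^\circ(p,\theta_H(p))\text{ and }b_H(p)\ge m-t\}.
\]
If this set has at least $\tau$ points, its \emph{top} consists of the $\tau$ points with the largest values of $\theta_H$. We call $R$ \emph{good} if it meets every top. There are at most $n^{k+2}$ tops, and they do not depend on $R$. Hence a set of $\lceil(k+3)\sqrt n\ln n\rceil$ independent uniform points fails to be good with probability at most $n^{k+2}e^{-(k+3)\ln n}=1/n$.

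\begin{lemma}\label{lem:few}
Let $R$ be good, let $H$ be $R$-consistent, and let $t$ be an integer with $\tau\le t\le m/2$. Then at most $4kt$ points $p$ with $b_H(p)\ge m-t$ are not cleared.
\end{lemma}

\begin{proof}
Write $\theta$ for $\theta_H$. We first show that each set $U=U(H,z,t)$ has at most $2t$ uncleared points. This is clear if $|U|<\tau$. Otherwise, let $s\in R$ lie in the top of $U$. Consistency gives $r(s)\ge d(s,H)/\alpha=2\theta(s)$, so $|B^\circ(s,2\theta(s))|<m$. On the other hand, $|B^\circ(s,\theta(s))|\ge m-t$ because $s\in U$. Thus the annulus
\[
B^\circ(s,2\theta(s))\setminus B^\circ(s,\theta(s))
\]
has fewer than $t$ points.

Let $p\in U$ lie outside the top. Then $\theta(p)\le\theta(s)$, and so $d(p,s)\le d(p,z)+d(z,s)<2\theta(s)$. If $d(p,s)<\theta(s)$, then $r(s)-d(p,s)>\theta(s)\ge\theta(p)$ and $p$ is cleared. Hence every uncleared point of $U$ lies in the top or in the annulus. There are at most $\tau+t\le2t$ such points.

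A point $p$ with $b_H(p)\ge m-t$ belongs to $U(H,z,t)$ for $b_H(p)\ge m/2\ge n/(2k)$ choices of $z$. Summing over the $n$ choices of $z$, the number of uncleared points of this kind is at most $2tn/(n/(2k))=4kt$.
\end{proof}

Algorithm \ref{alg:test} doubles its precision in each step. The lemma ensures that the bound on the number of remaining points halves at the same time.

\begin{algorithm}
\DontPrintSemicolon
\caption{FindViolators\label{alg:test}}
\KwIn{Revealed set $R$, revealed $R$-consistent set $H$}
\KwOut{Set of all violators of $H$}
Let $W$ be the set of uncleared points\;
Let $J$ be the largest integer with $2^J\tau\le m/2$\;
\For{$j:=J$ down to $0$}{
  $t:=2^j\tau$\;
  \For{$p\in W$}{
    Query the distances from $p$ to $\lceil10(n/t)^2\ln n\rceil$ independent uniform points\;
    Let $\hat b$ be $n$ times the fraction of them that lie in $B^\circ(p,\theta_H(p))$\;
    \lIf{$\hat b\le m-t/2$}{delete $p$ from $W$}
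  }
}
Reveal all points of $W$ and \Return the violators among them\;
\end{algorithm}

\begin{lemma}\label{lem:test}
Let $m\ge2\tau$, let $R$ be good, and let $H$ be $R$-consistent. With probability at least $1-2n^{-3}$, Algorithm \ref{alg:test} returns all violators of $H$ and makes $O(kn^{3/2}\log n)$ queries.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, an estimate from $\ell$ samples satisfies
\[
\Pr\big(|\hat b-b_H(p)|\ge t/2\big)\le2\exp\big(-\ell t^2/(2n^2)\big)\le2n^{-5}.
\]
There are at most $n^2$ estimates. So with probability at least $1-2n^{-3}$ all of them have error less than $t/2$, which we now assume.

A violator is not cleared and has $\hat b>m-t/2$ in every step, so it is never deleted. A point that survives the step with parameter $t$ has $b_H(p)>m-t$. By Lemma \ref{lem:few}, at most $4kt$ points survive this step. Hence every step starts with $|W|\le8kt$. This includes the first step, where $t>m/4$ and $|W|\le n\le km$.

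The step with parameter $t$ thus makes $O(kn^2\log n/t)$ queries. The sum over $t=\tau,2\tau,4\tau,\dots$ is $O(kn^{3/2}\log n)$. The last line reveals at most $4k\tau$ points.
\end{proof}

\begin{theorem}\label{thm:middle}
Let $\alpha\ge1$. On a feasible instance, a $(2,\max\{2,1+2/\alpha\})$-approximation can be found with probability $1-O(1/n)$ using $O(k^3n^{3/2}\log^2n)$ queries and time $n^{O(k)}$.
\end{theorem}

\begin{proof}
If $m<2\tau$, then $k>\sqrt n/4$, and we can afford to query all distances and solve the problem exactly. So assume $m\ge2\tau$, which implies $k\le\sqrt n$.

Reveal a set $R$ of $\lceil(k+3)\sqrt n\ln n\rceil$ independent uniform points. It is good with probability at least $1-1/n$. Run Algorithm \ref{alg:elim} with $\gamma=\max\{2,1+2/\alpha\}$ and $L=\lceil2(k+1)^2\ln n\rceil$. Since $\gamma\ge2$, every point $p$ with $d(p,H)>\gamma\alpha r(p)$ is a violator. Algorithm \ref{alg:test} finds and reveals all violators, so it provides the required test. We abort if a call exceeds the query bound of Lemma \ref{lem:test}.

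For good $R$, the run agrees with a run that uses an error-free test, except with probability $2Ln^{-3}=O(1/n)$. Lemma \ref{lem:elim} then gives the guarantee. Revealing $R$ and each of the $O(k^2\log n)$ rounds take $O(kn^{3/2}\log n)$ queries.
\end{proof}

\subsection{THE QUERY COMPLEXITY}

It remains to put the bounds together.

\begin{theorem}\label{thm:main}
Fix $k\ge5$ and $\alpha,\beta,\gamma\ge1$. The number of queries that a $(\beta,\gamma)$-approximation algorithm for $\alpha$-fair $k$-center needs on $n$ points is
\begin{enumerate}
\item $\Theta(n^2)$ if $\beta<2$ or $\gamma<\max\{2,1+2/\alpha\}$;
\item $\Omega(n^{3/2})$ and $O(n^{3/2}\log^2n)$ if $\beta\ge2$ and $\max\{2,1+2/\alpha\}\le\gamma<2+1/\alpha$;
\item $\Omega(n)$ and $O(n\log n)$ if $\beta\ge2$ and $\gamma\ge2+1/\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case, the lower bound follows from Lemma \ref{lem:cost} and Theorem \ref{thm:quadratic}, and querying all pairs gives the upper bound. The second case follows from Theorems \ref{thm:threehalves} and \ref{thm:middle}. The third follows from Lemma \ref{lem:cost} and Theorem \ref{thm:linear}.
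\end{proof}

Our upper and lower bounds differ by polynomial factors in $k$, so they do not determine the dependence on $k$ when it grows with $n$. Theorem \ref{thm:main} also does not cover $k\le4$ or $\alpha<1$.

\end{document}
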